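# Group-Level Imitation Can Sustain Quadratically Many Stable Cycles of Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the optional Public Goods Game, confining imitation to separate groups can turn neutral oscillations into convergence. We ask how much more this mechanism can do. For every such game with an interior equilibrium and every $k\ge5$, we construct $k$ strongly polarized groups whose replicator dynamics has at least $\binom{k-3}{2}$ limit cycles at a single value of the conserved quantities. At least $\lfloor (k-3)^2/4\rfloor$ of them are attracting. In the limit of infinite polarization there are at most $\binom{k+1}{2}$ hyperbolic crossing cycles, so the asymptotic count $k^2/2$ is optimal for that class. Nearly identical groups can still produce $k-2$ limit cycles. We also find the exact supremum of long-run participation over all group structures, and our cycles approach it. It stays positive as the number of players per game grows, whereas participation in a single group tends to zero. The long-run payoff always equals that of a loner.

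---

Voluntary participation is a simple way to keep cooperators from extinction. In the optional Public Goods Game (PGG) of Hauert et al. [1], a well-mixed population of cooperators, defectors and loners moves along a continuum of closed orbits. These oscillations are neutral, so the dynamics selects no amplitude.

Isolated oscillations need further ingredients. Replicator dynamics with three strategies and linear payoffs has no limit cycles [2]. They can arise from higher-order interactions [3] and, in the optional PGG, from learning with memory loss [4]. Heterogeneous adaptation rates can instead suppress oscillations [5].

The closest work is that of Bousseyroux, Zérah and Benzaquen [6], who keep the game and the imitation rule but let individuals imitate only within their own group. They identify conserved ratios between groups. For two groups they report, numerically, convergence or a heteroclinic cycle, with periodic orbits on the boundary between these regimes. They note that convergence leaves the equilibrium level of cooperation unchanged. For $k$ groups they suggest that the conserved ratios determine the final state, and they leave the full dynamics open.

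Here we show that, with suitable group sizes and strong polarization, one value of the conserved ratios can support about $k^2/4$ attractors. This happens although the group structure has only $3k-3$ parameters. We then determine how far any group structure can raise long-run participation.

We borrow several tools. The description by cumulative payoffs is standard [7]. Piecewise constant ("tropical") limits and their crossing cycles are studied, for a different class of systems, in [8]. Creating cycles by successive reversals of stability goes back to Bautin [9]. The new step is to make a single group reverse the stability of many orbits at once.

***Model.*** We use the deterministic model of [6], with time scale $\tau=1$. Group $i\in\{1,\dots,k\}$ has relative size $\alpha_i>0$ and proportions $x_i,y_i,z_i>0$ of cooperators, defectors and loners. The global proportions are $x=\sum_i\alpha_ix_i$, and likewise $y$ and $z$. Each game involves $m$ players, the multiplication factor is $r$, and loners earn $\sigma$. Throughout, we assume the conditions for an interior equilibrium:

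$$2<r<m,\qquad 0<\sigma<r-1 .$$

The dynamics is

$$\dot x_i=x_i(P^x-P_i),\qquad \dot y_i=y_i(P^y-P_i),\qquad \dot z_i=z_i(\sigma-P_i),\tag{1}$$

where $P_i=x_iP^x+y_iP^y+z_i\sigma$ and

$$P^y=\sigma z^{m-1}+K(z)x,\qquad P^x=P^y-f(z),$$

$$K(z)=\frac r{1-z}\Big(1-\frac{1-z^m}{m(1-z)}\Big),\qquad f(z)=1+(r-1)z^{m-1}-\frac{r(1-z^m)}{m(1-z)} .$$

Let $z^*$ be the unique zero of $f$ in $(0,1)$. Put $h=\sigma/(r-1)$ and $s=(1-h)x-hy$.

The ratios $x_iy_j/(y_ix_j)$ and $x_iz_j/(z_ix_j)$ are conserved [6]. Fixing them gives an invariant surface, which we call a *leaf*. As shown in Section A of the Supplemental material, a leaf is specified by $k$ points $p_i=(u_i,v_i)$, its *apexes*. It is parametrized by $(u,v)\in\mathbb R^2$ through

$$(x_i:y_i:z_i)=\big(e^{(1-h)(u-u_i)}:e^{-h(u-u_i)}:e^{v-v_i}\big),\tag{2}$$

and the motion on it is

$$\dot u=-f(z),\qquad \dot v=-K(z)\,s.\tag{3}$$

The terms *limit cycle* and *attracting* always refer to the dynamics within one leaf.

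To describe strong polarization, replace each $p_i$ by $Rp_i$, divide space and time by $R$, and let $R\to\infty$. Each group then plays the strategy with the largest exponent in (2). It switches on three rays issuing from $p_i$. We call this the *polarized system*.

A *vertex* is an apex or a meeting point of two nonparallel rays. The vertices cut the rays into *edges*, and the rays cut the plane into *cells*. In each cell the velocity (3) is constant. A *crossing cycle* is a closed polygonal orbit that avoids the vertices and meets edges only where both adjacent velocities have nonzero normal components of the same sign. Its return map is affine. The cycle is *hyperbolic* if the slope of this map, its *multiplier*, differs from 1.

***Worked Example.*** Take the game $m=7$, $r=4$, $\sigma=1$ used in [6]. Consider five groups of sizes $0.7,\ 0.03,\ 0.015,\ 0.015,\ 0.24$, with apexes

$$(0,0),\quad(1,20),\quad(-6,20),\quad(4,20),\quad(0,20).$$

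The polarized system has a crossing cycle on which group 1 opts out at $(-4,4/3)$ and returns at $(2,4/3)$. The other groups always participate. The orbit closes because $\int_{-4}^2s\,du$ vanishes on both arcs:

$$4(-0.085)+0.155+0.185=0,\qquad 4(0.015)+0.955+0.985-2=0 .$$

Formula (9) below gives the multiplier $0.957$, so the cycle attracts. Its mean participation is about $0.636$, against $1-z^*\approx0.557$ at the fixed point.

***Analytical Results.*** Our main result is proved in Sections B–D.

**Theorem 1.** *Let $k\ge5$.*

*(a) There are group sizes and a leaf on which (1) has at least $\binom{k-3}2$ limit cycles, of which at least $\lfloor(k-3)^2/4\rfloor$ are attracting. These bounds survive small changes of the sizes and the conserved ratios.*

*(b) The largest number of hyperbolic crossing cycles of a polarized system with $k$ groups lies between $\binom{k-3}2$ and $\binom{k+1}2$.*

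Many cycles also occur without polarization (Section E).

**Theorem 2.** *Let $k\ge3$, and choose any $k-1$ distinct closed orbits of the one-group model. There are $k$ groups, with all conserved ratios arbitrarily close to 1, whose leaf carries at least $k-2$ limit cycles. For each annulus between consecutive chosen orbits, the composition of group 1 stays in that annulus along one of these cycles.*

We next bound the amount of cooperation. Write $\langle\cdot\rangle_T$ for the time average over $[0,T]$, and $\langle\cdot\rangle$ for the average over a period. Define

$$W=1-\inf_{z^*<z<1}\frac{z\,f(0)}{f(0)-f(z)} .\tag{4}$$

**Theorem 3.** *(a) For every $k$, all group sizes and every interior initial condition, as $T\to\infty$,*

$$\limsup\,\langle1-z\rangle_T\le W,\qquad \limsup\,\langle x\rangle_T\le hW+\frac1m,\qquad \langle P_i\rangle_T\to\sigma\quad\text{for all }i.$$

*(b) For every $k\ge2$ and $\eta>0$, some population of $k$ groups has a periodic orbit with $\langle1-z\rangle>W-\eta$ and $\langle x\rangle>hW-\eta$. For $k\ge5$, all the cycles in Theorem 1(a) can be chosen with this property.*

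*(c) Fix $r,\sigma$ and let $m\to\infty$. For one group, $\langle1-z\rangle=O(m^{-1/(2r)})$ uniformly over all orbits. In contrast, $W\to\nu/(1+\nu)$, where*

$$\nu=\max_{\xi>0}\Big[r\,\frac{1-e^{-\xi}}{\xi}-1-(r-1)e^{-\xi}\Big]>0 .$$

The proof is in Section F.

***Discussion.*** The conserved ratios determine the interior fixed point, but they need not determine the attractor. Populations with the same game, sizes and ratios can settle on quadratically many different oscillations. Theorem 2 shows that, from three groups on, isolated oscillations occur arbitrarily close to a homogeneous population.

Cycles can also support far more cooperation than the fixed point, where participation is at most $r/m$. For $r=4$, $\sigma=1$ and large $m$, suitable attracting cycles keep about 30% of the population participating and about 10% cooperating on average. The reason is that a small minority never opts out. While the majority is away, games are small and cooperators quickly regain their advantage. This brings no gain in welfare, since every group earns $\sigma$ in the long run.

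Our upper bound on the number of cycles concerns only hyperbolic crossing cycles of the polarized system. We do not bound the number of limit cycles at finite polarization, and we do not settle their number for two groups. The quadratic construction also uses very small strategy shares, so we make no claim about finite populations.

---

## Supplemental material

### A: proof of equations (2) and (3)

Set

$$g=(r-1)(1-z^{m-1}),\qquad \kappa=K/g,\qquad \psi=-f/g .$$

Substitution gives $f=(1-z)K-g$, hence $\psi=1-(1-z)\kappa$. We will use three facts.

- Since $K=\frac rm\sum_{j=0}^{m-2}(m-1-j)z^j$, both $\kappa$ and $\kappa'$ are positive on $[0,1)$.
- The coefficients of the polynomial $f$ change sign twice. Moreover $f(0)>0$, $f(1)=0$ and $f'(1)=(m-1)(r/2-1)>0$. By Descartes' rule $z^*$ is unique. Thus $\psi$ has the sign of $z-z^*$, and $\psi(1^-)>0$.
- We have $|\psi|\le1$, because $\kappa>0$ and $f\le1-z^{m-1}\le g$.

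Define cumulative payoffs $a,b$ by

$$\dot a=P^x-\sigma=g\,(1-h-\kappa y),\qquad \dot b=P^y-\sigma=g\,(\kappa x-h).\tag{5}$$

By (1), $\log(x_i/z_i)-a$ and $\log(y_i/z_i)-b$ are constant. Setting $u=a-b$ and $v=-ha-(1-h)b$ gives (2) and (3). The logarithms of the conserved ratios are linear in $p_i-p_j$.

Let $A(u)=\log(e^{(1-h)u}+e^{-hu})$. Then $(s,z)$ is the gradient of the strictly convex function $\sum_i\alpha_i\log(e^{A(u-u_i)}+e^{v-v_i})$. A fixed point satisfies $(s,z)=(0,z^*)$, so each leaf has at most one.

Put $\zeta=v-A(u)$ and $d\tilde t=g\,dt$. Since $s=\sum_i\alpha_i(1-z_i)A'(u-u_i)$, equation (3) becomes

$$\frac{du}{d\tilde t}=\psi(z),\qquad \frac{d\zeta}{d\tilde t}=-A'(u)-\kappa(z)\sum_i\alpha_i(1-z_i)\big[A'(u-u_i)-A'(u)\big].\tag{6}$$

The same equations hold in the polarized system, with $A$ replaced by $A_0(u)=\max\{(1-h)u,-hu\}$.

Suppose all $u_i=0$, and let $L(\zeta)=1/(1+e^{-\zeta})$. Then $z=Z(\zeta):=\sum_i\alpha_iL(\zeta-v_i)$, and (6) is Hamiltonian with

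$$H=A(u)+\int_0^\zeta\psi(Z(\zeta'))\,d\zeta' .\tag{7}$$

This function is proper and has one critical point, so all other orbits are closed. For $k=1$ this is the result of [1].

### B: persistence of crossing cycles

**Lemma 1.** *Let $\Gamma$ be a crossing cycle, with return map $\Pi$ on a short transversal $\Sigma$ inside a cell.*

*(i) A small displacement of the apexes changes $\Pi$ by a small constant. In particular, a hyperbolic $\Gamma$ persists with the same multiplier.*

*(ii) As $R\to\infty$, the rescaled smooth trajectories from $\Sigma$ converge uniformly, over one revolution, to the polarized ones. So do the time averages of continuous functions of $(x,y,z)$.*

*(iii) If $\Gamma$ is hyperbolic, the smooth system has, for large $R$, a limit cycle that converges to $\Gamma$ after rescaling. It can be taken attracting if the multiplier is less than 1.*

*Proof.* At an edge crossed by $\Gamma$, all groups that switch do so between the same two strategies and in the same direction. Let $J$ be the segment joining the two adjacent values of $(x,y,z)$. The share of the third strategy is constant on $J$. Also $z<1$ on $J$, since the velocity is nonzero at both ends.

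Depending on the type of edge, the normal velocity is a constant multiple of one of the following:

- $\dot u=-f(z)$, with $z$ constant;
- $\dot a=g\,(1-h-\kappa y)$, with $y$ constant;
- $\dot b=g\,(\kappa x-h)$, with $x$ constant.

It has the same sign at both ends of $J$, and $\kappa$ is monotone. It is therefore bounded away from zero on all of $J$.

(i) The displacement replaces the edge locally by a bundle of nearby parallel edges. The intermediate states lie in $J$, so the bundle is crossed transversally. Passage through it is a small translation.

(ii) Away from the edges, the smooth velocity converges uniformly to the polarized one. Near a crossing point, $(x,y,z)$ is within $o(1)$ of $J$. Hence a trajectory spends time $O(\eta)$ within distance $\eta$ of the edge, uniformly in large $R$. Velocities are bounded, so we may let $R\to\infty$ and then $\eta\to0$.

(iii) By (ii), the smooth return map $\Pi_R$ converges uniformly to $\Pi$. Thus $\Pi_R-\mathrm{id}$ has opposite signs at the ends of $\Sigma$. It is analytic, so it has finitely many zeros, and these converge to the fixed point of $\Pi$. If the multiplier is less than 1, the sign changes from $+$ to $-$ at one of them. That zero attracts, because $\Pi_R$ is increasing. ∎

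The sign conditions at the ends of $\Sigma$ are open in the sizes and apexes. This gives the robustness claimed in Theorem 1(a).

### C: proof of the lower bounds in Theorem 1

Let $n=k-3$. By Lemma 1, it suffices to construct $\binom n2$ hyperbolic crossing cycles, $\lfloor n^2/4\rfloor$ of them with multiplier less than 1. We stack the apexes on a vertical line and move them sideways one at a time. Moving apex $i$ will create $i-1$ cycles.

**Sizes.** Fix any $\alpha_1\in(z^*,1)$. For $2\le l\le n+2$, let $e_l=(-1)^{n-l}$. Let $\chi_l=h$ if $e_l=1$, and $\chi_l=1-h$ otherwise. Set

$$\alpha_l=2\mu/\chi_l\quad(2\le l\le n+1),\qquad \alpha_{n+2}=\mu/h,$$

and give the remaining mass to group $k$. Then

$$\sum_{l=i+1}^{n+2}e_l\chi_l\alpha_l=-e_i\mu\qquad(2\le i\le n).\tag{8}$$

Write $\beta=\alpha_2+\dots+\alpha_{n+2}$. Choose $\mu>0$ so small that

$$\alpha_1+\beta<1,\qquad \beta\,\kappa(\alpha_1+\beta)<\min(h,1-h).$$

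For $0\le j\le n$, let $\kappa_j,\psi_j$ be the values of $\kappa,\psi$ at $z=\alpha_1+\dots+\alpha_j$. The $\kappa_j$ increase strictly, and $\psi_0<0<\psi_j$ for $j\ge1$. Put $\lambda=\frac13\min_{1\le j\le n}\psi_j$, so that $\lambda\le\frac13$.

**Apexes.** Let $v_l=l-1$ for all $l$. Let $u_1=u_k=0$, and $u_l=e_l\chi_ld_l$ otherwise, with $d_l\ge0$. We always impose

$$|u_l|<\lambda,\qquad d_{n+2}=-2\sum_{l=2}^{n+1}e_ld_l .$$

The second condition says that $\sum_l\alpha_lu_l=0$.

Start with $d_{n+1}>0$ small and $d_2=\dots=d_n=0$. For $i=n,n-1,\dots,2$ in turn, give $d_i$ a positive value and adjust $d_{n+2}$. Take $d_i$ so small that $2d_i<d_l$ for $i<l\le n+2$, and that all cycles already built persist by Lemma 1(i). We show that step $i$ creates a new cycle for each $j\in\{1,\dots,i-1\}$.

**Motion in strips.** Fix such $i$ and $j$. Use the coordinates $u$ and $\zeta=v-A_0(u)$, and work in the half-plane $\zeta<v_j+\frac12$. There, all groups $l>j$ participate, because $A_0$ is 1-Lipschitz and $|u_l|<\frac12$. A group $l\le j$ has $u_l=0$ and opts out exactly when $\zeta>v_l$.

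The lines $\zeta=v_1,\dots,v_j$ cut the half-plane into strips $S_0,\dots,S_j$, numbered upwards. In $S_l$, equation (6) reads

$$\frac{du}{d\tilde t}=\psi_l,\qquad\frac{d\zeta}{d\tilde t}=-F_l'(u),\qquad F_l=A_0+\kappa_l\Delta ,$$

where $\Delta(u)=\sum_q\alpha_q[A_0(u-u_q)-A_0(u)]$. Hence $F_l(u)+\psi_l\zeta$ is conserved in $S_l$. Since $\sum_q\alpha_qu_q=0$,

$$\Delta(u)=\sum_q\alpha_q(u_q-u)_+\quad(u\ge0),\qquad \Delta(u)=\sum_q\alpha_q(u-u_q)_+\quad(u\le0).$$

As $|\Delta'|\le\beta$, the derivative $F_l'$ has the sign of $u$. For $|u|\ge\lambda$ we have $F_l=A_0$. For $|u|\le\lambda$ we have $0\le F_l\le\lambda$. All edges in the half-plane are horizontal or vertical in these coordinates, and all are crossed transversally.

**Return map.** Take $-\lambda<u^-<0<u^+<\lambda$ with $F_j(u^-)=F_j(u^+)$. An orbit joins $(u^-,v_j)$ to $(u^+,v_j)$. It rises by at most $\lambda/\psi_j<\frac12$, so it stays in $S_j$. Continue it forwards from $u^+$ and backwards from $u^-$.

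If $j\ge2$, both branches descend through $S_{j-1}$ while moving away from $u=0$. They reach its lower boundary where $F_{j-1}$ equals $F_{j-1}(u^\pm)+\psi_{j-1}>\lambda$. This crossing and all lower ones therefore occur at $|u|>\lambda$, where all the $F_l$ coincide.

In $S_0$, both branches move back to the axis $u=0$. Parametrize the lower half of this axis by $I=F_0(0)+\psi_0\zeta$. For every $j\ge1$, the branches arrive at

$$I^\pm=F_{j-1}(u^\pm)+\psi_1+\dots+\psi_{j-1}.$$

The return map is $I^-\mapsto I^+$.

**A closed orbit for every $j$.** Let $u^+=hd$ and $u^-=-(1-h)d$, so that $A_0(u^+)=A_0(u^-)$. The formulas for $\Delta$ give

$$\Delta(u^-)-\Delta(u^+)=-\sum_{l}e_l\chi_l\alpha_l\,(d_l-d)_+=\sum_le_l\chi_l\alpha_l\min(d,d_l).$$

For $d=2d_i$, equation (8) shows that this equals $2\mu e_id_i-2\mu e_id_i=0$. Thus $F_l(u^+)=F_l(u^-)$ for every $l$, and the orbit closes.

The orbit meets horizontal edges only at $u^\pm$ or at $|u|>\lambda$. Since $d_i<2d_i<d_l$ for $l>i$, none of these points is a vertex. The orbit is therefore a crossing cycle.

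**Multiplier.** Let $\beta^+$ be the mass of the groups with $u_l>u^+$, and $\beta^-$ the mass of those with $u_l<u^-$. Set $\theta^+=\beta^+/(1-h)$ and $\theta^-=\beta^-/h$. Then

$$F_l'(u^+)=(1-h)(1-\kappa_l\theta^+),\qquad F_l'(u^-)=-h(1-\kappa_l\theta^-).$$

Differentiating the return map gives

$$\frac{dI^+}{dI^-}=\frac{\varphi(\theta^+)}{\varphi(\theta^-)},\qquad \varphi(\theta)=\frac{1-\kappa_{j-1}\theta}{1-\kappa_j\theta}.\tag{9}$$

The function $\varphi$ is positive and strictly increasing on $[0,1/\kappa_j)$, which contains $\theta^\pm$. By (8), $h(1-h)(\theta^+-\theta^-)=-e_i\mu$. So the cycle is hyperbolic, and its multiplier is less than 1 exactly when $e_i=1$.

**Counting.** The cycles of step $i$ reach different strips, so they are distinct. As $d_i\to0$, the top of the $j$th one tends to the apex $p_j$, whereas the older cycles stay away from $p_j$. For small $d_i$ they are therefore new.

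In total we obtain $\sum_{i=2}^n(i-1)=\binom n2$ cycles. Steps $i=n,n-2,\dots$ contribute $(n-1)+(n-3)+\dots=\lfloor n^2/4\rfloor$ attracting ones. ∎

### D: proof of the upper bound in Theorem 1

**There are at most $\binom{k+1}2$ vertices.** At a vertex that is not an apex, some group $i$ ties two strategies $X,Y$ and some group $j$ ties a different pair $X,Y'$. In each case the third exponent is strictly smaller.

The exponents of group $i$ in (2), minus those of group $j$, are three constants $D_X,D_Y,D_{Y'}$. The ties force $D_Y>D_X>D_{Y'}$. Hence the pair of groups determines the two rays, and so the vertex. There are at most $\binom k2$ such vertices, in addition to $k$ apexes.

**Crossing cycles are nested.** Distinct crossing cycles are disjoint, since continuation along them is unique. Take two of them and let $R$ be large. By the proof of Lemma 1, at each point of either cycle the smooth field and the one-sided tangents lie in a common open half-plane. The smooth field therefore has index one along each cycle. Both enclose its unique zero, so they are nested.

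**Each hyperbolic cycle encloses a new vertex.** Consecutive transversal intersections of a line with a Jordan curve have opposite directions. An edge can be crossed in only one direction. Thus a crossing cycle meets each edge at most once. Any edge that it meets must end at a vertex inside it.

Now suppose the annulus between two crossing cycles contains no vertex. Every edge meeting the annulus then runs from one cycle to the other. These edges cut the annulus into trapezoids, whose parallel sides are sides of the two cycles. The flow maps each cutting segment affinely onto the next, endpoints to endpoints. The return map is therefore the identity, and neither cycle is hyperbolic.

So the number of hyperbolic crossing cycles is at most the number of vertices. ∎

### E: proof of Theorem 2

We use the Poincaré–Pontryagin formula [10]. Let $V_0+\varepsilon V_1+O(\varepsilon^2)$ be an analytic family of planar fields, where $V_0$ has Hamiltonian $H$. Suppose $\{H=E\}$ is a regular closed orbit bounding $\{H<E\}$. Then one revolution from this level changes $H$ by $\varepsilon M(E)+O(\varepsilon^2)$, locally uniformly in $E$, where $M(E)=\iint_{H<E}\operatorname{div}V_1$.

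Put the apex of group 1 at the origin. Give each group $j\ge2$ size $\mu$ and apex $(\varepsilon\gamma_j,c_j)$. At $\varepsilon=0$, the system has the Hamiltonian (7), which we denote $H_\mu$. The chosen orbits are levels $E_1<\dots<E_{k-1}$ of $H_0$.

Let $U(\zeta)=\mu\sum_{j\ge2}\gamma_jL(c_j-\zeta)$. Then $z=Z-\varepsilon A'U'+O(\varepsilon^2)$, and (6) gives

$$V_1=\big(-\psi'(Z)A'U',\ \kappa(Z)A''U\big).$$

Using $\kappa-\psi'=(1-z)\kappa'$, we find

$$\operatorname{div}V_1=A''(u)\,\kappa'(Z)\,(1-Z)^2\,\frac{d}{d\zeta}\frac{U}{1-Z}.$$

As $\mu\to0$, $Z$ tends to $L$. Moreover

$$\frac{L(c-\zeta)}{1-L(\zeta)}=1+(e^c-1)L(\zeta-c).$$

Hence $M(E)/\mu\to\sum_j\gamma_jN(E,c_j)$, where

$$N(E,c)=(e^c-1)\int\rho_E(\zeta)L'(\zeta-c)\,d\zeta,$$

$$\rho_E(\zeta)=\kappa'(L(\zeta))\,(1-L(\zeta))^2\int_{\{u:\,H_0(u,\zeta)<E\}}A''(u)\,du .$$

Since $\kappa'>0$ and $A''>0$, the function $\rho_E$ is positive exactly on a bounded interval that grows strictly with $E$. So $\rho_{E_1},\dots,\rho_{E_{k-1}}$ are linearly independent.

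Convolution with $L'$ is injective, because its Fourier transform $\pi\omega/\sinh\pi\omega$ never vanishes. The functions $N(E_l,\cdot)$ are thus linearly independent. Being analytic, they remain so on every interval $(0,\eta)$. We can therefore choose $c_2,\dots,c_k\in(0,\eta)$ so that the matrix $\big(N(E_l,c_j)\big)$ is invertible. Choose the $\gamma_j$ so that $\sum_j\gamma_jN(E_l,c_j)=(-1)^l$.

Each $(E_l,E_{l+1})$ contains a compact interval at whose ends this sum has opposite signs. Take $\mu$ small, and then $\varepsilon$ small. The change of $H_\mu$ per revolution is analytic and changes sign on that interval, so it has an isolated zero.

The resulting limit cycle lies in $\{E_l<H_0<E_{l+1}\}$. The composition of group 1 is the same function of $(u,\zeta)$ as in the one-group model, so it stays in the required annulus. All apexes are arbitrarily close to the origin, so all ratios are arbitrarily close to 1. ∎

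### F: proof of Theorem 3

Trajectories may approach the boundary of the simplex, so we first control their growth.

**Lemma 2.** *On every interior trajectory, $a(T)/T\to0$ and $b(T)/T\to0$.*

*Proof.* Velocities are bounded. Along subsequences, $(a(Tt),b(Tt))/T$ therefore converges uniformly on $[0,1]$ to a Lipschitz path $(\bar a,\bar b)$ starting at the origin. We show that this path is zero. Let $\bar u=\bar a-\bar b$. The path obeys three rules.

1. Always $\max(\bar a,\bar b)\ge0$. Where both are negative, $z\to1$ and the path is locally constant, so it cannot enter that region.
2. Where $\max(\bar a,\bar b)>0$, we have $z\to0$, so $\bar u$ decreases at rate $f(0)>0$.
3. On an interval where $\bar u>0$, we have $y\to0$. By (5) and $|\dot u|\le g$, $\bar a$ increases by at least $1-h$ times the absolute change of $\bar u$. Likewise, where $\bar u<0$, $\bar b$ decreases by at least $h$ times the absolute change of $\bar u$.

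Suppose $\bar u(t_0)=0$ and $\bar u>0$ on $(t_0,t_1]$. Rules 1 and 3 give $\bar a>0$ on this interval. Rule 2 then makes $\bar u$ decrease, a contradiction. So $\bar u\le0$ throughout.

Suppose next that $\bar u(t_0)=0$ and $\bar u<0$ on $(t_0,t_1]$. Rules 1 and 3 give $\bar b(t_0)>\bar b(t_1)\ge0$. Then $t_0>0$, and rule 2 gives $\bar u>0$ just before $t_0$, again a contradiction.

Hence $\bar u\equiv0$. Rules 1 and 2 now force $\bar a=\bar b=0$. ∎

**Part (a).** By (2), $\log z_i$ is a Lipschitz function of $(a,b)$. Its time derivative is $\sigma-P_i$, so Lemma 2 gives $\langle P_i\rangle_T\to\sigma$. It also gives $\langle f(z)\rangle_T\to0$.

The polynomial $f''$ has a positive leading coefficient and no other positive coefficient. So $f$ is convex, or concave and then convex. Its convex envelope $\check f$ on $[0,1]$ is therefore a chord on some interval $[0,z_c]$ and equals $f$ afterwards. Here $z_c<1$, since $f$ takes negative values.

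If $z_c\le z^*$, the first zero of $\check f$ is $z^*$. Otherwise it is $z_cf(0)/(f(0)-f(z_c))$. In both cases $\check f>0$ on $[0,1-W)$. Jensen's inequality gives $\check f(\langle z\rangle_T)\le\langle f(z)\rangle_T\to0$. Hence $\liminf\langle z\rangle_T\ge1-W$.

By (5), $\sum_i\alpha_iP_i-\sigma=gs$. Thus $\langle gs\rangle_T\to0$, and

$$\langle s\rangle_T=\langle z^{m-1}s\rangle_T+o(1)\le\max_{0\le z\le1} z^{m-1}(1-z)+o(1)\le\frac1m+o(1).$$

The bound on cooperation follows from $x=h(1-z)+s$.

**Part (b).** Choose $\alpha_1$ to nearly attain the infimum in (4). Every periodic orbit satisfies

$$\langle f\rangle=\langle Ks\rangle=\langle gs\rangle=0 .$$

By Lemma 1, these identities also hold on the crossing cycles of Section C. On those cycles, $z\in\{0\}\cup[\alpha_1,\alpha_1+\beta]$. The first identity gives

$$\langle z\rangle=\frac{\alpha_1f(0)}{f(0)-f(\alpha_1)}+O(\mu).$$

The other two form, up to $O(\mu)$, a homogeneous linear system for $\langle s\mathbf 1_{z=0}\rangle$ and $\langle s\mathbf 1_{z>0}\rangle$. It is nonsingular because $\kappa(0)\ne\kappa(\alpha_1)$. So $\langle s\rangle=O(\mu)$. These error terms are uniform in the $d_l$. Taking $\mu$ small and $R$ large proves the claim for $k\ge5$.

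For $k=2$, use sizes $\alpha_1,1-\alpha_1$ and apexes $(0,0),(0,1)$. By (6), the polarized orbits near the origin are closed quadrilaterals with $z\in\{0,\alpha_1\}$. The smooth orbits that follow them by Lemma 1(ii) are closed, by (7). The same computation applies. For $k=3,4$, split a group into identical parts.

**Part (c).** Write $w=1-z$. Since $f\ge1-r/(mw)$, we have $w^*:=1-z^*\le r/m$. Rewrite (4) as

$$W=\sup_{0<w<w^*}\frac{wf(0)-f(1-w)}{f(0)-f(1-w)} .$$

As $m\to\infty$, $f(0)\to1$, and $-f(1-\xi/m)$ converges uniformly on $(0,r]$ to the bracket defining $\nu$. That bracket is negative for $\xi>r$ and equals $(r/2-1)\xi+O(\xi^2)$ near zero. Hence $\nu>0$ and $W\to\nu/(1+\nu)$.

For one group, normalize (7) as $H=A(u)+B(\zeta)$ with $\min B=0$. Each positive value of $B$ corresponds to two participation levels $w_1<w^*<w_2$. Let $f_1<0<f_2$ be the corresponding values of $f$.

On a given orbit, both levels occur with the same values of $u$, and $\dot B=f(z)A'(u)$. The times spent at these two levels are thus in the ratio $1/|f_1|:1/f_2$. Therefore $\langle w\rangle$ is an average of the quantities

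$$Q=\frac{w_1f_2+w_2|f_1|}{f_2+|f_1|}.$$

If $w_2\le2r/m$, then $Q\le2r/m$. Otherwise $w^*<\frac12$. Use $|d\zeta|=dw/(w(1-w))$, $|\psi|\le1$, $g\le r$, and $f\ge\frac12$ for $w\ge2r/m$. Integrating $\psi$ on each side of $w^*$ gives

$$\frac1{2r}\log\frac{mw_2}{2r}\le B\le\log\frac{2r}{mw_1}.$$

Hence

$$|f_1|\le g(1-w_1)\le rmw_1\le2r^2\Big(\frac{2r}{mw_2}\Big)^{1/(2r)} .$$

Since $f_2\ge\frac12$, we conclude that

$$Q\le w_1+2w_2|f_1|\le\frac rm+4r^2\Big(\frac{2r}m\Big)^{1/(2r)} .$$

This bound does not depend on the orbit. ∎
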